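\documentclass[aps,pra,onecolumn,notitlepage,nofootinbib]{revtex4-2}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newenvironment{proofsketch}{\paragraph*{Proof Sketch:}}{\hfill$\square$}
\newcommand{\dE}{\mathbb{E}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Per}{\operatorname{Per}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\ord}{\operatorname{ord}}

\begin{document}

\title{Photon Multiplicity and the Limits of Gaussian Boson Sampling Weights\\ on Planted Bipartite Cliques}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Chen, Massouli\'e and Towsley found that one statistic of collision-free Gaussian Boson Sampling (GBS), the node weight, fluctuates too much to reveal a planted $K\times K$ biclique in a dense random bipartite graph when $K=o(\sqrt n)$. We ask how much better other weights can be. We allow every linear combination of the unnormalized output probabilities of an ideal device, with any fixed entrywise complex encoding of the graph and any total photon number, provided that the patterns used have at most $r$ photons per mode, for a fixed $r$.
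The best ratio of bias to null standard deviation tends to zero when $K\ll n^{1/(r+1)}$ and to infinity when $K\gg n^{1/(r+1)}$. In this sense the $\sqrt n$ barrier holds for all collision-free weights, while with two photons per mode suitable weights identify almost all planted nodes once $K\gg n^{1/3}$. The construction uses exact weights and is not an efficient algorithm.
Our main result is a lower bound that does not rely on moments. If $K\le n^{1/\max(r+1,6)}/\mathrm{polylog}(n)$, then with high probability planting changes any given weight by a factor $1+o(1)$. Threshold tests and rankings based on these weights then fail, even with unlimited samples and post-selection. This exponent is optimal for every $r\ge5$.
\end{abstract}

\maketitle

\section{Introduction}

The \emph{planted biclique problem}~\cite{feldman} asks whether a complete $K\times K$ subgraph has been hidden in a random bipartite graph with $n$ nodes on each side. As for planted cliques~\cite{jerrum,aks}, exhaustive search succeeds once $K$ is a large multiple of $\log n$, whereas the known polynomial-time algorithms need $K=\Omega(\sqrt n)$.

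\emph{Gaussian Boson Sampling (GBS)}~\cite{hamilton} has been proposed as a way to find dense subgraphs~\cite{arrazola}. Chen, Massouli\'e and Towsley~\cite{cmt} tested this proposal on planted bicliques. They encode the adjacency matrix, keep collision-free outputs with $\Theta(\sqrt n)$ photons, and call the unnormalized probability that a node is sampled its \emph{weight}. The relative bias of a planted node is of order $K/n$, and the relative fluctuation is of order $n^{-1/2}$. They conclude that ranking by weight is ineffective for $K=o(\sqrt n)$, and they leave other GBS statistics as an open question.

Anand et al.~\cite{anand} have since sampled the collision-free GBS distribution of a graph in classical polynomial time. Their result transfers any classical hardness assumption to that distribution. It gives no unconditional bound on detection, and it does not address signed or complex encodings or exact weights. We therefore ask: \emph{what is the smallest biclique that any GBS weight can reveal?}

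We let the experimenter choose an entrywise complex encoding, the total photon number, and a real score for each output pattern. The answer is then governed by the \emph{multiplicity} $r$, the largest number of photons that a scored pattern may place in one mode. For an ideal device, with $r$ and the edge density fixed, we prove the following.
\begin{enumerate}
\item If $K$ is at most a small constant times $n^{1/(r+1)}$, then the bias of every weight of multiplicity $r$ is $O(K/\sqrt n)$ times its null standard deviation. In this range no weight improves on the order of the ratio found in~\cite{cmt}.
\item If $K\le n^{1/\max(r+1,6)}/(\log n)^C$, then any given weight of multiplicity $r$ changes by a factor $1+o(1)$ under planting, with high probability. Thresholding or ranking such weights is then asymptotically no better than guessing.
\item If $K/n^{1/(r+1)}\to\infty$, then for a suitable encoding some exact weights of multiplicity $r$ detect the biclique and identify almost all of its nodes. So the first bound is tight for every $r$, and the second is tight up to logarithms for every $r\ge5$.
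\end{enumerate}

The first result applies the standard low-degree calculation~\cite{barak,hopkins} to a different space of polynomials: the total degree may be of order $n$, but the degree at each node is at most $2r$. A small ratio of bias to fluctuation does not by itself rule out a threshold test. Diakonikolas, Kane, Liu and Pittas~\cite{dklp} exhibit a problem in which the two criteria give different exponents. They prove lower bounds for polynomial threshold tests on Gaussian data and list planted clique as an open direction. Our second result is such a bound for polynomials of bounded node degree. Like theirs, it compares a polynomial with its derivatives at a random point, an idea of Kane (see~\cite{kane}).

Inefficient statistics that work below $\sqrt n$ are known. Brubaker and Vempala~\cite{bv} obtain a hierarchy of exponents by maximizing tensors, and Kunisky and Mao~\cite{km} show that signed counts of rich graph families detect cliques of size $n^{1/2-\epsilon}$. The point of our third result is to reach the optimal size for each $r$ using photon-counting probabilities alone.

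Section~\ref{sec:setup} describes the model, and Section~\ref{sec:method} defines general weights and states our tools. Section~\ref{sec:results} presents the three theorems and their consequences. Section~\ref{sec:discussion} discusses their scope, and Section~\ref{sec:conclusion} concludes. Full proofs are in the appendices.

\section{Background and Problem Setup}\label{sec:setup}

Throughout, $p\in(0,1)$ and the integer $r\ge1$ are fixed, and $n$ is large. Constants depend only on $p$, $r$ and any fixed degree $d$ under discussion. The constant $C$ may change from line to line. We write $a\lesssim b$ if $a\le(\log n)^Cb$.

\subsection{Planted Biclique Problem}

Let $|V|=|V'|=n$. The \emph{null graph} $G\subseteq V\times V'$ has independent edge indicators $\xi_{uv}\sim\mathrm{Ber}(p)$. Independently, let $A\subseteq V$ and $B\subseteq V'$ be uniformly random sets of size $K$. The \emph{planted graph} is
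\begin{equation}
G'=G\cup(A\times B).
\end{equation}
Thus $G$ and $G'$ live on the same probability space. We identify a subgraph $H$ with its edge set, and its nodes are the endpoints of its edges.

\subsection{Gaussian Boson Sampling}

An \emph{encoding} is a family of maps $\phi_{uv}:\{0,1\}\to\mathbb C$, chosen before the graph is seen. It turns a graph into the matrix $M=(\phi_{uv}(\xi_{uv}))$. Examples are the adjacency matrix used in~\cite{cmt}, its centered or signed versions, and their rescalings by fixed node factors.

The device has one mode per node. Fix $\lambda>0$ such that $\lambda\|M\|<1$ for all graphs. An output pattern is a pair $(s,t)\in\mathbb N^V\times\mathbb N^{V'}$ of photon counts with $\sum_us_u=\sum_vt_v$. Ideal bipartite GBS~\cite{grier} produces it with probability
\begin{equation}\label{eq:gbs}
\pi(s,t)=\det(I-\lambda^2MM^\dagger)\,\frac{|\Per(\lambda M_{s,t})|^2}{\prod_us_u!\prod_vt_v!},
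\end{equation}
where $M_{s,t}$ contains $s_u$ copies of row $u$ and $t_v$ copies of column $v$. A pattern has \emph{multiplicity $r$} if all its counts are at most $r$. Collision-free patterns are the case $r=1$.

\section{Methodology}\label{sec:method}

We first define general weights and record the one property of them that the lower bounds use. We then state the probabilistic tools.

\subsection{Definitions of Weights}

Let $f$ be a real score, independent of the graph, that vanishes outside the patterns of multiplicity $r$. The associated \emph{weight of multiplicity $r$} is the function of the graph given by
\begin{equation}
W_f=\sum_{s,t}f(s,t)\,\frac{\pi(s,t)}{\pi(0,0)}.
\end{equation}
For the adjacency encoding, the weight of node $i$ in~\cite{cmt} is obtained by giving a constant score to the collision-free patterns of a given size that contain $i$.

A \emph{threshold test of multiplicity $r$} reports a biclique exactly when $W_f>0$. Constants are weights, since they score only the vacuum, so this includes comparing a weight with any number. It also includes tests on normalized probabilities. If we post-select on a set $\mathcal E$ of patterns of multiplicity $r$ that has positive probability, then
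\begin{equation}
\dE_\pi[f\mid\mathcal E]>w\quad\Longleftrightarrow\quad W_{(f-w)\II_{\mathcal E}}>0.
\end{equation}
The test may therefore use the exact mean score, as if it had infinitely many samples, however rare $\mathcal E$ is.

Let $\cP_r$ be the real span of the monomials $\prod_{e\in H}\xi_e$ in which $H\subseteq V\times V'$ has maximum degree at most $2r$.

\begin{lemma}[Bounded Node Degree]\label{lem:degree}
Every weight of multiplicity $r$ belongs to $\cP_r$.
\end{lemma}
\begin{proof}
Each term of $\Per M_{s,t}$ uses at most $r$ entries from any row or column of $M$, and each entry is affine in its own edge indicator. Multiplying by the conjugate at most doubles these numbers. Reducing by $\xi_e^2=\xi_e$ does not increase them. The resulting coefficients are real because the function is real.
\end{proof}

\subsection{Key Technical Tools}

All polynomials in bits are taken to be multilinear, and $\partial_S$ is the mixed derivative in the variables of $S$. A \emph{vector polynomial} takes values in a Euclidean space of any finite dimension. We use two published results.

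The first is Kane's sensitivity bound~\cite[Theorem 2]{kane}. Let $q$ be a real polynomial of degree at most $d$ on $\{0,1\}^L$, where $L\le n$. Let $y$ be uniform, and let $y^j$ be $y$ with bit $j$ flipped. Then
\begin{equation}\label{eq:kane}
\sum_{j=1}^L\dP\big(\II_{q(y)>0}\ne\II_{q(y^j)>0}\big)\lesssim\sqrt L .
\end{equation}
A recent preprint~\cite{openai} improves the right side to $8d\sqrt L$. Even that bound is vacuous for a whole weight, which can have degree $2rn$ in $n^2$ variables. We apply~\eqref{eq:kane} to the edges at one node at a time.

The second is hypercontractivity~\cite[Chapter 10]{odonnell}. A real polynomial $Y$ of degree at most $d$ in independent $\mathrm{Ber}(p)$ bits satisfies $(\dE|Y|^k)^{1/k}\le(Ck)^{d/2}(\dE Y^2)^{1/2}$ for $k\ge2$. Minkowski's inequality extends this to vector polynomials. The Paley--Zygmund inequality with $k=4$, and Markov's inequality with $k=\log n$, then give
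\begin{align}
\dP\big(\|Y\|^2\ge\tfrac12\dE\|Y\|^2\big)&\ge c_0,\label{eq:pz}\\
\dP\big(\|Y\|^2>(\log n)^{d+1}\dE\|Y\|^2\big)&\le1/n,\label{eq:tail}
\end{align}
for a constant $c_0>0$. Expanding $Y$ in the orthonormal basis $\chi_S=\prod_{e\in S}\big[(\xi_e-p)/\sqrt{p(1-p)}\big]$ also gives
\begin{equation}\label{eq:deriv}
\dE\sum_{S\ne\emptyset}\|\partial_SY\|^2\le\Big(1+\frac1{p(1-p)}\Big)^d\,\dE\|Y-\dE Y\|^2 .
\end{equation}

The next lemma passes from changes of sign to relative changes of value. Its proof is in Appendix~\ref{app:sens}.

\begin{lemma}[Relative Sensitivity]\label{lem:sens}
Let $Q$ be a vector polynomial of degree at most $d$ in a vector $x$ of $n$ independent $\mathrm{Ber}(p)$ bits. Let $U$ be an independent uniformly random $k$-subset, $k\ge1$, of a fixed set of at least $n/2$ coordinates. Let $x^U$ be $x$ with the bits in $U$ resampled. Uniformly in $Q$ and $t\in(0,1]$,
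\begin{align}
\dP\big(\|Q(x^U)-Q(x)\|>t\|Q(x)\|\big)&\lesssim t^{-1}\sqrt{k/n},\label{eq:sensa}\\
\dP\Big(\sum_{v\in U}\|\partial_vQ(x)\|^2>t^2\|Q(x)\|^2\Big)&\lesssim t^{-1}\sqrt{k/n}.\label{eq:sensb}
\end{align}
\end{lemma}

\section{Characterization of General Weights}\label{sec:results}

We begin with the criterion of~\cite{cmt}, which compares bias with fluctuation. We then prove a lower bound that needs no moments, and construct weights that show how far both bounds can go.

\subsection{Evaluation of Bias}

\begin{theorem}[Bias of an Arbitrary Weight]\label{thm:bias}
There is a constant $c>0$ such that the following holds for $K\le c\,n^{1/(r+1)}$. Let $P\in\cP_r$, let $\sigma^2=\mathrm{Var}\,P(G)$ be its variance on the null graph, and let $i\in V$. Then
\begin{align}
|\dE P(G')-\dE P(G)|&\le C\,\frac{K^2}{n}\,\sigma,\\
\big|\dE[P(G')\mid i\in A]-\dE[P(G')\mid i\notin A]\big|&\le C\,\frac{K}{\sqrt n}\,\sigma .
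\end{align}
\end{theorem}

The proof, in Appendix~\ref{app:bias}, expands $P$ in the basis $\chi_H$ and counts graphs of maximum degree $2r$. For $r=1$ the theorem covers the whole range $K=o(\sqrt n)$, with any encoding and up to $2n$ photons.

\subsection{Stability under Planting}

The variance of a weight may come from rare graphs, in which case Theorem~\ref{thm:bias} says little about a typical graph. Our main result compares the two values of the weight directly.

\begin{theorem}[Stability of an Arbitrary Weight]\label{thm:stable}
There is a constant $C_1$ such that the following holds whenever
\begin{equation}\label{eq:range}
K\le n^{1/\max(r+1,6)}/(\log n)^{C_1}.
\end{equation}
Uniformly over $P\in\cP_r$ and $i\in V$,
\begin{equation}
\dP\Big(|P(G')-P(G)|\le n^{-1/13}|P(G)|\;\Big|\;i\in A\Big)=1-O\Big(\frac1{\log n}\Big).
\end{equation}
The same bound holds without the conditioning.
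\end{theorem}

The full proof is in Appendix~\ref{app:stable}.
\begin{proofsketch}
The change in $P$ is a sum of derivatives $\partial_HP(G)$ over subgraphs $H$ of the biclique. We collect all these derivatives, with coefficients $w_H$, into one vector polynomial $Q$. The part of $Q$ that omits a planted node $z$ does not depend on which node $z$ is. So $z$ can be compared with fresh random nodes, and Lemma~\ref{lem:sens} bounds the effect of differentiating at $z$. We take $w_H$ to include the number of ways to dismantle $H$ node by node without splitting a component. This choice yields an inequality that bounds $\|Q\|$ in terms of itself and $|P(G)|$. Finally, a count by breadth-first layers shows that $\sum_{H\neq\emptyset}w_H^{-2}$ is small under~\eqref{eq:range}.
\end{proofsketch}

\subsection{Construction of Optimal Weights}

\begin{theorem}[Weights That Reach the Threshold]\label{thm:construct}
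Suppose that $K/n^{1/(r+1)}\to\infty$. There are an encoding and weights $(W_i)_{i\in V}$ of multiplicity $r$, which score only patterns with $o(K)$ photons, such that
\begin{equation}\label{eq:nodes}
\dE\,\frac1K\sum_{i\in A}\big(W_i(G')-1\big)^2\to0,\qquad
\dE\sum_{i\notin A}W_i(G')^2\to0 .
\end{equation}
Moreover, the weight $\overline W=K^{-1}\sum_{i\in V}W_i$ satisfies
\begin{equation}\label{eq:total}
\dE\,\overline W(G)^2\to0,\qquad\dE\big(\overline W(G')-1\big)^2\to0 .
\end{equation}
\end{theorem}

The same statement holds for $V'$ by symmetry. The full proof is in Appendix~\ref{app:construct}.
\begin{proofsketch}
We draw the encoding at random so that a background entry of $M$ is a circular complex Gaussian and a planted entry has the low moments of a shifted one. We start from the patterns with exactly $r$ photons in each of $m$ modes per side. Their probabilities fluctuate together, so we subtract suitable multiples of the probabilities of smaller patterns. This subtraction is Wick ordering~\cite{janson}. Circular symmetry lets us carry it out with photon-counting probabilities alone, and it gives an exact formula for the second moments.
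\end{proofsketch}

\subsection{Consequences on Planted Biclique Detection}

\begin{corollary}\label{cor:main}
(a) Under~\eqref{eq:range}, every threshold test of multiplicity $r$ gives the same answer on $G$ and $G'$ with probability $1-o(1)$. Moreover, rank the nodes of $V$ in $G'$ by any weights $(W_i)_{i\in V}$ of multiplicity $r$, breaking ties by label. For fixed $\beta\in(0,1)$, the top $\lfloor\beta n\rfloor$ nodes contain $(\beta+o(1))K$ planted nodes in expectation.

(b) If $K/n^{1/(r+1)}\to\infty$, then some threshold test of multiplicity $r$ errs with probability $o(1)$ on both $G$ and $G'$. For the weights of Theorem~\ref{thm:construct}, the set $\{i:W_i(G')>1/2\}$ is, with high probability, a subset of $A$ of size $(1-o(1))K$.

(c) Let $K=\lfloor n^\alpha\rfloor$, where $\alpha\in(0,1/6)$ is fixed and $1/\alpha$ is not an integer. The least multiplicity at which a threshold test can have vanishing error is $\lfloor1/\alpha\rfloor$.
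\end{corollary}

\begin{proof}
(a) On the event of Theorem~\ref{thm:stable}, $P(G)$ and $P(G')$ have the same sign or are both zero. With Lemma~\ref{lem:degree}, this proves the first claim. Now apply the theorem to each difference $W_j-W_i$. Given $i\in A$, the ranks of $i$ in $G$ and $G'$ differ by $O(n/\log n)$ in expectation. A uniformly random node of $A$ is uniform in $V$ and independent of $G$, so its rank in $G$ is uniform. Its rank in $G'$ is therefore at most $\beta n$ with probability $\beta+o(1)$.

(b) Use the test $\overline W>1/2$, and apply Markov's inequality to~\eqref{eq:nodes} and~\eqref{eq:total}.

(c) Part (a) applies when $r<\lfloor1/\alpha\rfloor$, and part (b) applies when $r=\lfloor1/\alpha\rfloor$.
\end{proof}

\section{Discussion}\label{sec:discussion}

\paragraph{Scope of the Lower Bounds.}
Theorems~\ref{thm:bias} and~\ref{thm:stable} use no complexity assumption and hold for all of $\cP_r$. They therefore also cover sums of weights with different encodings, Hermitian forms in the unnormalized amplitudes of multiplicity $r$, and joint scores of $r$ independent collision-free samples. They do not cover encodings computed from the whole graph or arbitrary functions of many weights. Nor do they cover lossy devices or click detectors, where a recorded outcome can come from a pattern of unbounded multiplicity.

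\paragraph{Signal and Cost.}
For $r\ge2$, Theorem~\ref{thm:construct} works inside the conjectured hard regime, with $o(\sqrt n)$ photons. A comparison of bias with fluctuation thus supports hardness up to $\sqrt n$ only because collisions are discarded. The theorem does not contradict the planted clique conjecture. Its scores have alternating signs, and we do not claim that polynomially many samples estimate their means well enough.

\paragraph{Small Multiplicities.}
For $r\le4$ we determine the threshold for the ratio of bias to fluctuation, but not for threshold tests. The latter lies between $n^{1/6}/\mathrm{polylog}(n)$ and $n^{1/(r+1)}$. In particular, it remains open whether every collision-free threshold test fails for all $K=o(\sqrt n)$.

\section{Conclusion}\label{sec:conclusion}

For ideal GBS with a fixed entrywise encoding and at most $r$ photons per mode, the bias of the best weight overtakes its null fluctuations at $K$ of order $n^{1/(r+1)}$. For $r\ge5$, the same size is the limit of all threshold tests and rankings based on such weights, up to logarithmic factors. Within this model, no choice of encoding, total photon number or post-selection improves the exponent, while one more photon per mode does.

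\appendix

\section{Proof of Lemma~\ref{lem:sens}}\label{app:sens}

\subsection*{Step 1: Bound changes of absolute value on the uniform cube.}

Let $q$, $L$ and $y$ be as in~\eqref{eq:kane}. Define the disjoint sets of downward and upward directions
\[
D^-(y)=\{j:|q(y^j)|<e^{-t}|q(y)|\},\qquad D^+(y)=\{j:|q(y)|<e^{-t}|q(y^j)|\}.
\]
By symmetry they have the same expected size, which we call $J(q,t)$. We show by induction on $d$ that
\begin{equation}\label{eq:J}
J(q,t)\lesssim\sqrt L/t\qquad(0<t\le1).
\end{equation}
This is trivial if $d=0$ or $t<1/n$, so assume otherwise.

The points with $|D^+|>2|D^-|$ contribute at most $J(q,t)/2$ to $\dE|D^-|$. Split the other points with $D^-\ne\emptyset$ into $O(\log n)$ classes according to the power of two $s$ with $s\le|D^-|<2s$. It suffices to bound the contribution of one class.

Let $R=\sum_j\sigma_j\partial_jq$, where the $\sigma_j$ are independent, equal to each of $\pm1$ with probability $1/(4s)$, and zero otherwise. Then $R$ has degree at most $d-1$. Fix $y$ in the class, and note that $q(y)\ne0$. We have $|\partial_jq(y)|\le4|q(y)|$ for $j\notin D^+$, and $|\partial_jq(y)|\ge t|q(y)|/2$ for $j\in D^-$.

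With probability at least $(1-\frac1{2s})^{4s}(1-e^{-1/2})\ge1/48$, the support of $\sigma$ avoids $D^+$ and meets $D^-$. Condition on such a support and on all signs except one in $D^-$. For at least one value of that sign, $|R(y)|\ge t|q(y)|/2$. Hence, with probability at least $1/96$,
\[
\rho:=|R(y)|/|q(y)|\in[t/2,\,4n].
\]
In that case choose $\gamma\in[\rho,e^{t/2}\rho)$ of the form $e^{\ell t/2}$ with $\ell\in\mathbb Z$. Only $O(t^{-1}\log n)$ values of $\gamma$ can occur. For each $j\in D^-(y)$, either $|R(y^j)|<e^{-t/2}|R(y)|$, or
\[
|R(y^j)|\ge e^{-t/2}\rho|q(y)|>\gamma|q(y^j)|.
\]
In the second case $R^2-\gamma^2q^2$ is nonpositive at $y$ and positive at $y^j$. Apply~\eqref{eq:kane} in degree $2d$ for each $\gamma$, and average over $y$ and $\sigma$. The contribution of the class is then $\lesssim\dE_\sigma J(R,t/2)+\sqrt L/t$. The induction hypothesis gives~\eqref{eq:J}.

\subsection*{Step 2: Pass to vector polynomials.}

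If $|q(y^j)-q(y)|>t|q(y)|$, then either exactly one of the two values is positive, or one absolute value exceeds $e^{t/2}$ times the other. So~\eqref{eq:kane} and~\eqref{eq:J} give the scalar case of
\begin{equation}\label{eq:cube}
\sum_{j=1}^L\dP\big(\|q(y^j)-q(y)\|>t\|q(y)\|\big)\lesssim\sqrt L/t .
\end{equation}
For the vector case, let $g$ be a standard Gaussian vector. For any vectors $a$ and $b$, with probability at least $1/2$ we have both $|\langle g,a\rangle|\ge\|a\|/2$ and $|\langle g,b\rangle|\le2\|b\|$. Apply the scalar case to $\langle g,q\rangle$ with $t/4$, and average over $g$.

\subsection*{Step 3: Prove the two bounds.}

We use the random-partition reduction from noise sensitivity to average sensitivity, as in~\cite{drst}. Choose as many disjoint random $k$-subsets $U_1,\dots,U_L$ of the given coordinate set as possible, so that $L\ge n/(4k)$. Let $x'$ be an independent copy of $x$. For $y\in\{0,1\}^L$, let $x(y)$ agree with $x'$ on each $U_j$ with $y_j=1$, and with $x$ elsewhere. Then $y\mapsto Q(x(y))$ has degree at most $d$. For each $j$, the pair $(x(y),x(y^j))$ has the law of $(x,x^U)$. Dividing~\eqref{eq:cube} by $L$ proves~\eqref{eq:sensa}.

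For~\eqref{eq:sensb}, let $\nu$ be the variance of $Q(x)$, summed over its components, given $U$ and the bits outside $U$. By~\eqref{eq:tail} and~\eqref{eq:deriv}, we have $\sum_{v\in U}\|\partial_vQ(x)\|^2\le(\log n)^{d+2}\nu$ except with probability $1/n$. Given $x$ and $U$, the mean of $\|Q(x^U)-Q(x)\|^2$ is at least $\nu$. By~\eqref{eq:pz}, this quantity is at least $\nu/2$ with conditional probability at least $c_0$. So the left side of~\eqref{eq:sensb} is at most $1/n$ plus $c_0^{-1}$ times the left side of~\eqref{eq:sensa} with $t$ replaced by $t/\sqrt{2(\log n)^{d+2}}$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:bias}}\label{app:bias}

Write $P=\sum_H\widehat P(H)\chi_H$. All graphs in this sum have maximum degree at most $2r$, and $\sigma^2=\sum_{H\ne\emptyset}\widehat P(H)^2$. With $\rho=(1-p)/p$,
\[
\dE[\chi_H(G')\mid A,B]=\rho^{|H|/2}\,\II_{H\subseteq A\times B}.
\]
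Suppose that $H$ has $v$ nodes other than $i$. Then $\dP(H\subseteq A\times B\mid i\in A)$ is at most $(K/n)^v$, and it is zero if $v>2K$. There are at most $(2n)^v/v!$ choices for these nodes. The graph has at most $r(v+1)$ edges, so for each choice the sum of $\rho^{|H|}$ is at most
\[
C^v\sum_{k\le r(v+1)}\frac{(v+1)^{2k}}{k!}\le C^v(v+1)^{r(v+1)}e^{v+1}\le(C')^vv^{rv}.
\]
The Cauchy--Schwarz inequality now gives
\begin{equation}
\big(\dE[P(G')\mid i\in A]-\dE P(G)\big)^2\le\sigma^2\sum_{v=1}^{2K}\Big(\frac{CK^2v^{r-1}}n\Big)^v .
\end{equation}
If $c$ is small, each base is at most $1/2$. The sum is then at most $\sum_v(CK^2v^{r-1}/n)2^{1-v}=O(K^2/n)$.

Without the conditioning, let $v$ count all nodes of $H$. The same sum then starts at $v=2$ and is $O(K^4/n^2)$, which proves the first bound. The second follows from the two estimates, because the difference in question equals $(\dE[P(G')\mid i\in A]-\dE P(G'))/(1-K/n)$. \hfill$\square$

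\section{Proof of Theorem~\ref{thm:stable}}\label{app:stable}

Since $\cP_r\subseteq\cP_5$ for $r\le5$, we may assume $r\ge5$. The unconditional statement follows by averaging over $i$, so we condition on $i\in A$. List $A$ as $i$ followed by $K-1$ random distinct nodes, and list $B$ as $K$ random distinct nodes. When we fix a planted node below, we fix its position in the list. Its label remains random, unless it is $i$.

Let $\cH$ be the set of graphs $H\subseteq A\times B$ of maximum degree at most $2r$. Fix deterministic numbers $w_H>0$, for all $H\subseteq V\times V'$, with $w_\emptyset=1$. They are chosen in Step 4. The constants in Steps 1--3 depend neither on them nor on $C_1$. Define the vector polynomial
\[
Q=(w_H\,\partial_HP)_{H\in\cH},\qquad N=\|Q\|^2 .
\]
For a planted node $z\ne i$, let $Q_z$ be the subvector indexed by the graphs that do not contain $z$, and let $N_z=\|Q_z\|^2\le N$. Polynomials are evaluated at the null indicators $\xi$ unless we say otherwise. We use two facts repeatedly.
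\begin{itemize}
\item These vector polynomials and their derivatives have degree at most $2r$ in the edges at any one node.
\item As a polynomial in the $n^2$ bits, $Q_z$ is determined by the planted nodes other than $z$.
\end{itemize}

For $u\in A$ and $z\in B$, put
\[
X_{u,z}=\sum_{S\subseteq A:\,u\in S}\|\partial_{S\times\{z\}}Q_z\|^2,\qquad\eta_u^2=\sum_{z\in B}X_{u,z}.
\]
For $u\in B$, define $X_{u,z}$ and $\eta_u$ with the sides exchanged, letting $z$ range over $A\setminus\{i\}$. Steps 1--3 show that, for a deterministic $\epsilon=(\log n)^CK^{3/2}/\sqrt n$,
\begin{equation}\label{eq:goal}
\dP\Big(\sum_{u\in A\cup B}\eta_u\le\epsilon\sqrt N\Big)=1-O(1/\log n).
\end{equation}
We write the estimates for $u\in A$. Those for $u\in B$ are identical with the sides exchanged.

\subsection*{Step 1: Remove an exceptional event.}

Let $B'$ be an auxiliary uniformly random $K$-subset of $V'\setminus B$. For $u\in A$ and $z\in B$, put
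\[
\Theta_u=\sum_{v\in B'}\|\partial_{uv}Q\|^2,\qquad
\Theta_{u,z}=\sum_{v\in B'}\|\partial_{uv}Q_z\|^2\le\Theta_u,\qquad
a_{u,z}=\|\partial_{uz}Q_z\|^2 .
\]
Let $\xi^z$ be $\xi$ with the bits in $A\times\{z\}$ resampled. Write $\dP'$ and $\dE'$ for probability and expectation over the new bits only. Let $c_0$ be the constant in~\eqref{eq:pz} for degree $2r$. Call the pair $(u,z)$ \emph{tame} if
\begin{gather}
X_{u,z}\le(\log n)^{2r+2}\,\dE'a_{u,z}(\xi^z),\label{eq:tame1}\\
\dP'\big(N_z(\xi^z)>9N_z\ \text{ or }\ \Theta_{u,z}(\xi^z)>9\Theta_{u,z}\big)\le c_0/2.\label{eq:tame2}
\end{gather}

Condition on the sets and on the bits outside $A\times\{z\}$. Then $X_{u,z}$ is the sum of the squared norms of $\partial_{uz}Q_z$ and of all its derivatives in the remaining bits. By~\eqref{eq:deriv} its conditional mean is at most $C\,\dE'a_{u,z}(\xi^z)$. By~\eqref{eq:tail}, condition~\eqref{eq:tame1} fails with probability at most $1/n$.

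For~\eqref{eq:tame2}, condition instead on $A$, $B\setminus\{z\}$ and $B'$. Let $R$ be either $Q_z$ or $(\partial_{uv}Q_z)_{v\in B'}$. Then $R$ is a fixed vector polynomial, and $z$ is uniform among $n-2K+1$ nodes. Pass from $\xi^{(0)}=\xi$ to $\xi^{(K)}=\xi^z$ by resampling one bit at a time, and put
\[
\delta_k=\|R(\xi^{(k)})-R(\xi^{(k-1)})\|\big/\|R(\xi^{(k-1)})\|.
\]
Here and below, $0/0=0$ and $a/0=\infty$ for $a>0$. Each $\xi^{(k-1)}$ has independent $\mathrm{Ber}(p)$ entries and is independent of $z$. Step $k$ therefore resamples an independently chosen random position in one row. Conditioning on the other rows and using~\eqref{eq:sensa} with $|U|=1$ gives $\dP(\delta_k>t)\lesssim1/(t\sqrt n)$. Integrating, $\dE\min(1,\delta_k)\lesssim n^{-1/2}$.

Hence $\sum_k\delta_k\le1$ except with probability $\lesssim K/\sqrt n$. In that case $\|R(\xi^z)\|^2\le e^2\|R(\xi)\|^2\le9\|R(\xi)\|^2$. By Markov's inequality,~\eqref{eq:tame2} fails with probability $\lesssim K/\sqrt n$.

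Let $\cT$ be the event that all pairs, with $u$ on either side, are tame. There are at most $2K^2$ pairs, so $\dP(\cT^c)\lesssim K^3/\sqrt n$. By~\eqref{eq:range}, $\dP(\cT^c)\le1/\log n$ if $C_1$ is large.

\subsection*{Step 2: Compare a planted node with fresh nodes.}

Fix $\tau\in(0,1]$. Put $\psi(a,b)=a/(a+b)$ and $F_{u,z}=\tau N_z+\Theta_{u,z}$. Suppose that $(u,z)$ is tame. By~\eqref{eq:pz},~\eqref{eq:tame1} and~\eqref{eq:tame2}, with $\dP'$-probability at least $c_0/2$ we have both
\[
a_{u,z}(\xi^z)\ge\frac{X_{u,z}}{2(\log n)^{2r+2}}\qquad\text{and}\qquad F_{u,z}(\xi^z)\le9F_{u,z}.
\]
Thus $\psi(X_{u,z},F_{u,z})\lesssim\dE'\psi(a_{u,z}(\xi^z),F_{u,z}(\xi^z))$. Given the sets, $\xi^z$ has the same law as $\xi$. Therefore
\[
\dE\big[\psi(X_{u,z},F_{u,z})\II_\cT\big]\lesssim\dE\,\frac{a_{u,z}}{\tau N_z+\Theta^+},\qquad\text{where }\ \Theta^+=\sum_{v\in B'\cup\{z\}}\|\partial_{uv}Q_z\|^2 .
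\]
Given $\xi$, $A$, $B\setminus\{z\}$ and the set $B'\cup\{z\}$, the denominator is fixed and $z$ is uniform in that set. The last expectation therefore equals
\[
\frac1{K+1}\,\dE\,\psi(\Theta^+,\tau N_z)\le\frac1{K+1}\int_0^1\dP(\Theta^+>y\tau N_z)\,dy .
\]
Given $A$ and $B\setminus\{z\}$, the polynomial $Q_z$ is fixed, and $B'\cup\{z\}$ is a uniform $(K+1)$-subset of the remaining nodes of $V'$. Applying~\eqref{eq:sensb} to row $u$ shows that the integrand is $\lesssim\sqrt{K/(ny\tau)}$. We conclude that
\begin{equation}\label{eq:decouple}
\sum_{z\in B}\dE\big[\psi(X_{u,z},F_{u,z})\II_\cT\big]\lesssim\sqrt{K/(n\tau)} .
\end{equation}
This comparison with an independent copy is in the spirit of decoupling inequalities~\cite{decoupling}.

\subsection*{Step 3: Sum over the planted nodes.}

Suppose that $\eta_u^2>\tau N$ and $\Theta_u\le\tau N$. Then $F_{u,z}\le2\tau N$ for all $z$, so
\[
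\sum_z\psi(X_{u,z},F_{u,z})\ge\frac{\eta_u^2}{\eta_u^2+2\tau N}>\frac13 .
\]
Given $A$ and $B$, bound~\eqref{eq:sensb} also gives $\dP(\Theta_u>\tau N)\lesssim\sqrt{K/(n\tau)}$. Together with~\eqref{eq:decouple} and Markov's inequality, this yields
\[
\dP\big(\{\eta_u^2>\tau N\}\cap\cT\big)\lesssim\sqrt{K/(n\tau)}\qquad(0<\tau\le1).
\]
Set $\tau=t^2$ and integrate over $t$, bounding the probability by $1$ for $t<1/n$. We obtain $\dE[\min(1,\eta_u/\sqrt N)\II_\cT]\lesssim\sqrt{K/n}$.

Now sum over the $2K$ planted nodes and apply Markov's inequality. For a suitable exponent in $\epsilon$, we get $\sum_u\min(1,\eta_u/\sqrt N)\le\epsilon$ with probability $1-O(1/\log n)$. Since $K\le n^{1/6}$, we have $\epsilon<1$, so none of the terms is truncated. This proves~\eqref{eq:goal}.

\subsection*{Step 4: Choose the coefficients.}

Call a node $z$ of a graph $H$ \emph{removable} if $z\ne i$ and $z$ is not a cut vertex of its component. Let $H-z$ be $H$ without the edges at $z$. Let $\rk(H)$ be the number of edges in a spanning forest of $H$, so that $\rk(H-z)=\rk(H)-1$ for removable $z$. Let $\ord(H)$ count the sequences of removals that end at the empty graph:
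\[
\ord(\emptyset)=1,\qquad\ord(H)=\sum_{z\text{ removable}}\ord(H-z).
\]
This number is positive, because every component has at least two nodes that are not cut vertices. Set
\[
\theta=\frac1{2\sqrt{2r}\,\epsilon},\qquad w_H=\theta^{\rk(H)}\ord(H).
\]
For $H\ne\emptyset$ we then have $w_H=\theta\sum_{z\text{ removable}}w_{H-z}$. Every removable node has a neighbor in $H$, and every node has at most $2r$ neighbors. Writing $z\sim u$ for adjacency in $H$, the Cauchy--Schwarz inequality gives
\[
w_H|\partial_HP|\le\theta\sqrt{2r}\sum_{u\in A\cup B}\Big(\sum_{z\sim u,\ z\ne i}w_{H-z}^2(\partial_HP)^2\Big)^{1/2}.
\]
For fixed $z$, a graph $H$ is determined by $H-z$ and the neighborhood $S$ of $z$. So the square of the $u$-th summand, summed over $H\in\cH$, is at most $\sum_zX_{u,z}=\eta_u^2$. By the triangle inequality in $\ell^2(\cH\setminus\{\emptyset\})$, on the event in~\eqref{eq:goal},
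\[
\sqrt{N-P^2}\le\theta\sqrt{2r}\sum_u\eta_u\le\tfrac12\sqrt N .
\]
Rearranging gives
\begin{equation}\label{eq:selfbound}
\sum_{H\in\cH\setminus\{\emptyset\}}w_H^2(\partial_HP)^2=N-P^2\le P^2/3 .
\end{equation}

\subsection*{Step 5: Count graphs by breadth-first layers.}

Let $H\in\cH$ be connected, with $s\ge2$ nodes. Root it at $i$ if it contains $i$, and at any node otherwise. Let $b_0=1,b_1,\dots,b_k$ be the numbers of nodes at each distance from the root. We may remove the layers from the deepest to the first, in any order within each layer. Hence $\ord(H)\ge\prod_jb_j!$.

There are at most $2^s$ sequences $(b_j)$. For each, the layers can be chosen in at most $(2K)^s/\prod_jb_j!$ ways. Since $H$ is bipartite, all its edges join consecutive layers. There are at most $(2r+1)^{2s}$ ways to specify how many edges each node sends to the previous and to the next layer. These choices fix the number $e_j$ of edges between layers $j-1$ and $j$, and those edges can then be placed in at most $e_j!$ ways. With $e_0=e_{k+1}=0$, we have $e_j+e_{j+1}\le2rb_j$, so
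\[
\prod_j(e_j!)^2=\prod_{j=0}^ke_j!\,e_{j+1}!\le\prod_j(2rb_j)!\le(2r)^{2rs}\prod_j(b_j!)^{2r}.
\]
The graphs with a given sequence $(b_j)$ thus contribute at most $(CK)^s\prod_j(b_j!)^{r-3}$ to $\sum_H\ord(H)^{-2}$. Since $\prod_jb_j!\le s^s$ and $\rk(H)=s-1$,
\[
\sum_{H\in\cH\text{ connected},\,H\neq\emptyset}w_H^{-2}\le\sum_{s=2}^{2K}\theta^2\Big(\frac{CKs^{r-3}}{\theta^2}\Big)^s .
\]
Now $\theta^{-2}\lesssim K^3/n$, so each base is $\lesssim K^{r+1}/n$. By~\eqref{eq:range} it is at most $1/2$ if $C_1$ is large. The sum is then at most
\[
\frac{C^2K^2}{\theta^2}\sum_{s\ge2}s^{2(r-3)}2^{2-s}\lesssim\frac{K^5}n .
\]
Rank is additive over components, and $\ord(H)$ is at least the product of its values on the components. Therefore
\begin{equation}\label{eq:count}
\sum_{H\in\cH\setminus\{\emptyset\}}w_H^{-2}\le\exp\Big(\sum_{H\in\cH\text{ connected},\,H\neq\emptyset}w_H^{-2}\Big)-1\lesssim\frac{K^5}n\le n^{-1/6}.
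\end{equation}

\subsection*{Step 6: Combine the estimates.}

Taylor's formula for multilinear polynomials gives
\[
P(G')-P(G)=\sum_{\emptyset\ne H\subseteq A\times B}\partial_HP(\xi)\prod_{e\in H}(1-\xi_e).
\]
The derivative vanishes unless $H\in\cH$. By the Cauchy--Schwarz inequality,~\eqref{eq:selfbound} and~\eqref{eq:count}, on the event in~\eqref{eq:goal} we have $|P(G')-P(G)|\lesssim n^{-1/12}|P(G)|$. This proves the theorem. \hfill$\square$

\section{Proof of Theorem~\ref{thm:construct}}\label{app:construct}

\subsection*{Step 1: Choose a random encoding.}

Let $\gamma$ be the law of a circular complex Gaussian $\zeta$ with $\dE|\zeta|^2=1$. Let $\Pi$ be the space of real polynomials of degree at most $4r$ in the real and imaginary parts of a complex variable. Integration over the unit disc $\mathbb D$ against $\gamma$ defines an inner product on $\Pi$. So for each $\mu>0$ there is $q_\mu\in\Pi$ with
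\[
\int_{\mathbb D}q_\mu f\,d\gamma=\dE f(\mu+\zeta)-\dE f(\zeta)\qquad\text{for all }f\in\Pi,
\]
and $q_\mu\to0$ as $\mu\to0$. Fix a constant $\mu>0$ such that $|q_\mu|\le1-p$ on $\mathbb D$. Then
\[
d\nu_1=(1+q_\mu\II_{\mathbb D})\,d\gamma,\qquad d\nu_0=\Big(1-\frac p{1-p}\,q_\mu\II_{\mathbb D}\Big)d\gamma
\]
are probability measures. They satisfy $p\nu_1+(1-p)\nu_0=\gamma$, and $\nu_1$ has the moments of $\mu+\zeta$ up to degree $4r$.

Draw all values $\phi_{uv}(0)\sim\nu_0$ and $\phi_{uv}(1)\sim\nu_1$ independently of each other and of the graph. Until the last paragraph, expectations include this randomness. Given $A$ and $B$, the entries of $M$ are independent, with law $\nu_1$ on $A\times B$ and law $\gamma$ elsewhere. A product of two weights of multiplicity $r$ has degree at most $4r$ in each entry. So first and second moments of weights may be computed in the model
\begin{equation}
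M=M_0+Z,\qquad M_0=\mu\II_{A\times B},
\end{equation}
where $Z$ has independent entries of law $\gamma$. The null graph is the case $A=B=\emptyset$.

\subsection*{Step 2: Define the weights.}

Let $m=\lceil(Kn^{1/(r+1)})^{1/2}\rceil$ and $D=rm$. Then $m\to\infty$, $m/K\to0$ and $\delta:=n/m^{r+1}\to0$. For $m$-sets $S\subseteq V$ and $T\subseteq V'$, put
\[
Y_{S,T}=\Per M_{r\II_S,\,r\II_T},\qquad
g_{S,T}=\sum_{\alpha\in\mathbb N^{S\times T}}\frac{(-1)^{|\alpha|}}{\alpha!}\,|\partial^\alpha Y_{S,T}|^2,
\]
where the derivatives are now taken in the entries of $M$. Let $\Gamma=(D!\,\mu^D)^2$, and define
\begin{equation}
W_i=\frac{\sum_{S\ni i}\sum_Tg_{S,T}}{\Gamma\binom{K-1}{m-1}\binom Km},\qquad\text{so that}\qquad
\overline W=\frac{\sum_{S,T}g_{S,T}}{\Gamma\binom Km^2}.
\end{equation}
The derivative of $\Per M_{s,t}$ in $M_{uv}$ is $s_ut_v$ times the permanent of the pattern with one photon fewer at $u$ and at $v$. So $g_{S,T}$ is a real linear combination of terms $|\Per M_{s,t}|^2$ with $s\le r\II_S$ and $t\le r\II_T$. By~\eqref{eq:gbs}, each $W_i$ is a weight of multiplicity $r$. It scores only patterns with at most $2rm=o(K)$ photons.

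\subsection*{Step 3: Compute the moments.}

We claim that
\begin{equation}\label{eq:wick}
\dE g_{S,T}=|Y_{S,T}(M_0)|^2=\Gamma\,\II_{S\subseteq A,\,T\subseteq B},\qquad
\dE[g_{S,T}\,g_{S',T'}]=\big|\dE[Y_{S,T}\overline{Y_{S',T'}}]\big|^2 .
\end{equation}
To see this, put $[Y_1,Y_2]=\sum_\alpha(-1)^{|\alpha|}\partial^\alpha Y_1\overline{\partial^\alpha Y_2}/\alpha!$. For exponentials $Y_j=e^{a_j\cdot M}$ we have $[Y_1,Y_2]=Y_1\overline{Y_2}\,e^{-a_1\cdot\bar a_2}$. The identity $\dE e^{a\cdot Z+b\cdot\bar Z}=e^{a\cdot b}$ then gives
\[
\dE[Y_1,Y_2]=Y_1(M_0)\overline{Y_2(M_0)},\qquad
\dE\big([Y_1,Y_2][Y_3,Y_4]\big)=\dE(Y_1\overline{Y_4})\,\dE(Y_3\overline{Y_2}).
\]
Comparing Taylor coefficients extends both identities to holomorphic polynomials, which proves~\eqref{eq:wick}.

View $S$ as a set of $D$ row copies, and $T$ as a set of $D$ column copies. Expanding the permanent of $M_0+Z$ gives
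\[
Y_{S,T}=\sum_{k=0}^D(D-k)!\,\mu^{D-k}\sum_{I,J}\Per Z_{I,J}.
\]
Here $I$ and $J$ range over the $k$-sets of row and column copies that include every copy of a non-planted node. By Wick's formula, $\dE[\Per Z_{I,J}\overline{\Per Z_{I',J'}}]$ equals $k!$ times the number of pairs of bijections $I\to I'$ and $J\to J'$ that send each copy to a copy of the same node.

Let $R_k(S,S')$ count the matchings of size $k$ between the copies of $S$ and those of $S'$ that join only copies of the same node and cover every non-planted copy. Define $R_k(T,T')$ likewise. Then
\[
\dE[Y_{S,T}\overline{Y_{S',T'}}]=\Gamma\sum_{k=0}^D\kappa_kR_k(S,S')R_k(T,T'),\qquad
\kappa_k=k!\Big(\frac{(D-k)!}{D!\,\mu^k}\Big)^2\le k!\Big(\frac e{\mu D}\Big)^{2k}.
\]
With $h(S,S')=\sum_k\kappa_kR_k(S,S')^2$, the Cauchy--Schwarz inequality and~\eqref{eq:wick} give
\begin{equation}\label{eq:factor}
\dE[g_{S,T}\,g_{S',T'}]\le\Gamma^2\,h(S,S')\,h(T,T').
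\end{equation}

\subsection*{Step 4: Sum over pairs of sets.}

We have $h(S,S')=0$ unless $S\setminus A=S'\setminus A$. In that case let $j=|S\setminus A|$ and $\ell=|S\cap S'\cap A|$. A matching counted above has $rj$ edges on the non-planted copies, which can be chosen in $(r!)^j$ ways. Its other edges are chosen among $r^2\ell$ possibilities. So $R_{rj+k}\le(r!)^j(r^2\ell)^k/k!$. Using $(rj+k)!\le2^{rj+k}(rj)!\,k!$ and then $\ell\le m$, we obtain
\begin{equation}\label{eq:h}
h(S,S')\le(rj)!\Big(\frac C{m^{2r}}\Big)^je^{C\ell^2/m^2}\le(rj)!\Big(\frac C{m^{2r}}\Big)^j\Big(1+\frac{C'\ell}m\Big).
\end{equation}

Let $\omega_j$ be the sum of $h(S,S')$ over the pairs with $|S\setminus A|=j$, divided by $\binom Km^2$. Two independent uniform $m$-subsets of $A$ share $m^2/K$ nodes on average, so $\omega_0\le1+O(m/K)$. For $1\le j\le m$, at most $(n^j/j!)\binom K{m-j}^2$ pairs contribute. We also have $\binom K{m-j}/\binom Km\le(2m/K)^j$ and $(rj)!/j!\le(rm)^{(r-1)j}$. Hence
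\begin{equation}\label{eq:omega}
\omega_j\le\Big(C\,\frac{n\,m^{r-1}}{m^{2r}}\cdot\frac{m^2}{K^2}\Big)^j=\Big(C\delta\,\frac{m^2}{K^2}\Big)^j .
\end{equation}
The same bounds hold for sums over $T$ and $T'$. We now evaluate the four quantities in the theorem.

\emph{Total weight, planted graph.} By~\eqref{eq:wick}, $\dE\overline W(G')=1$. By~\eqref{eq:factor}, $\dE\overline W(G')^2\le(\sum_j\omega_j)^2\le1+o(1)$.

\emph{Total weight, null graph.} With $A=B=\emptyset$, only the pairs with $S=S'$ contribute, and they have $j=m$. Since $\binom Km\ge(K/m)^m$, their normalized sum satisfies~\eqref{eq:omega} with $j=m$. So $\dE\overline W(G)^2\le(C\delta)^{2m}\to0$.

\emph{Non-planted nodes.} A pair counted in $\omega_j$ contains exactly $j$ nodes outside $A$. Since $\binom{K-1}{m-1}=(m/K)\binom Km$,
\[
\dE\sum_{i\notin A}W_i(G')^2\le\frac{K^2}{m^2}\Big(\sum_{j\ge1}j\,\omega_j\Big)\Big(\sum_{j\ge0}\omega_j\Big)=O(\delta).
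\]

\emph{Planted nodes.} For $i\in A$ we have $\dE W_i(G')=1$. Repeat the estimate of $\omega_j$ over the pairs with $i\in S\cap S'$, dividing by $\binom{K-1}{m-1}^2$. For $j=0$ the average of $\ell$ is at most $1+m^2/K$. For $j\ge1$, bound~\eqref{eq:omega} is unchanged, because $\binom{K-1}{m-1-j}/\binom{K-1}{m-1}\le(2m/K)^j$. Therefore
\[
\dE\big(W_i(G')-1\big)^2=O\big(1/m+m/K+\delta\big).
\]

The sum of the four nonnegative quantities in~\eqref{eq:nodes} and~\eqref{eq:total} thus has mean $o(1)$ over the random encoding. For each $n$, fix an encoding for which the sum is at most its mean. \hfill$\square$

\end{document}
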